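# OCCUPATION MEASURES FOR CONTROLLED MARKOV PROCESSES: A SHORT PROOF OF THE CHARACTERIZATION

Claude

*Autonomous unpublished manuscript*

Consider a controlled generator $A$ with a Polish state space and a compact control space. Assume that its domain is a point-separating algebra of bounded continuous functions containing the constants, that its values are bounded and continuous, that its graph is separable in the bounded pointwise sense, and that constant controls admit r.c.l.l. solutions. Bhatt and Borkar (1996) proved that every probability measure annihilating the range of $A$ is the occupation measure of a stationary solution with a relaxed feedback control. We give a short proof of this theorem under the same hypotheses. Approximating Markov chains are found by separating a point from a finite-dimensional convex set, and a second-moment estimate produces their limit. The same lemmas characterize the discounted and finite-horizon occupation measures, with the martingale property holding, as in the original, for almost all times.

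*AMS subject classifications.* Primary 93E20; secondary 60J25.

*Key words and phrases.* Controlled martingale problems, occupation measures, Echeverría's theorem, Markov controls.

## 1. Introduction.

**1.1. *An overview.*** A stochastic control problem becomes a linear program once the controlled process is replaced by its occupation measure. To justify the replacement, one shows that every probability measure satisfying the linear constraint comes from some controlled process. For the ergodic problem the constraint is $\int Af\,d\mu=0$, and the required statement is the main theorem of Bhatt and Borkar (1996), namely their Theorem 2.1 together with its Corollary 2.1. Our purpose is to prove it more simply.

The uncontrolled result is due to Echeverría (1982); see also Theorem 4.9.17 of Ethier and Kurtz (1986). Stockbridge (1990) added controls, and Bhatt and Karandikar (1993) passed from locally compact to Polish spaces. Feedback controls were obtained by Bhatt and Borkar (1996) and by Kurtz and Stockbridge (1998). Kurtz and Stockbridge (2001, 2017) allow singular controls and unbounded $Af$, which we do not consider. For diffusions on $\mathbb R^d$ there is another route by mollification [Figalli (2008), Trevisan (2016)], but it depends on the form of the operator.

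For general generators, the proofs known to us share one plan. The inverse of $I-hA$ is used to define a linear functional on functions of two state variables. This functional is shown to be contractive, extended by the Hahn–Banach theorem, represented by a measure and disintegrated into a transition function. The representation needs an argument of its own when the state space is not compact. The resulting jump processes are then shown to be tight in a Skorokhod space. In Bhatt and Borkar (1996) the controls are carried through the limit as random measures, and a second pass yields the feedback form.

Two observations remove most of this machinery.

First, *an exact resolvent is not needed*. It suffices to invert $I-hA$ for finitely many test functions, on average over the cells of a finite partition. This is a finite system of linear equations for a partition of unity $(w_i)$, and separation in Euclidean space solves it. The chain can then be written down: from the $i$th cell it jumps with density proportional to $w_i$. It preserves the prescribed marginal exactly, and there is no functional to extend or represent.

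Second, *a topology on paths is not needed*. The martingale identities for $f$ and $f^2$ bound the mean square of an increment. This bound extends a limit taken at dyadic times to a progressive process, which is all that the theorem asks for.

Several ingredients are borrowed. The convexity argument in Lemma 2.1 and the implicit time step come from the proof of Echeverría's theorem in Ethier and Kurtz (1986). The separation argument in Lemma 2.2 is of the kind used by Blackwell (1951, 1953) to compare experiments, and is a finite relative of the martingale coupling theorem of Strassen (1965). The imbedding in a cube follows Bhatt and Karandikar (1993), and the dyadic construction of a measurable version is classical. Averaging out the control, and using a fixed marginal to pass a discontinuous integrand to the limit, are in the spirit of Kurtz and Stockbridge (1998, 2001). Our contribution is the proof built on the two observations above. It uses no result of these papers as a black box.

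Sections 1.2 and 1.3 give the notation and hypotheses. Section 2.1 contains the entire proof of the main theorem. Section 2.2 treats the discounted problem, where a geometric series replaces the regeneration and change-of-measure construction of the original. Section 2.3 treats the finite-horizon problem, and Section 3 lists two questions left open.

**1.2. *Notation.*** We write $B(S)$, $C_b(S)$ and $\mathscr P(S)$ for the bounded Borel functions, the bounded continuous functions and the Borel probability measures on $S$. The supremum norm is $\|\cdot\|$, and $\mathscr L(\xi)$ is the law of $\xi$. For a transition function $Q$, put $Qf(x)=\int f(y)Q(x,dy)$ and $\rho Q=\int Q(x,\cdot)\rho(dx)$. A set of functions, or of pairs of functions, is *bp-closed* if it contains the limits of its uniformly bounded, pointwise convergent sequences.

Besides basic measure theory, including disintegration, we use four textbook facts.

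- A bounded closed convex subset of a Hilbert space is weakly compact.
- If $S$ is a compact metric space, every sequence in $\mathscr P(S)$ has a weakly convergent subsequence.
- A smooth function on $\mathbb R^N$ can be approximated by polynomials, uniformly on a given cube together with its derivatives up to order two (Weierstrass).
- An injective Borel map from a Borel subset of a Polish space into a Polish space has a Borel image and a Borel inverse [Lusin–Souslin; Corollary 15.2 of Kechris (1995)].

**1.3. *Problem framework.*** Let $E$ be a Polish space and $U$ a compact metric space. Let $A\colon\mathscr D(A)\subset C_b(E)\to C_b(E\times U)$ be linear. The hypotheses of Bhatt and Borkar (1996) are as follows.

CONDITION 1. For some sequence $\{g_k\}$ in $\mathscr D(A)$, every bp-closed set containing all the pairs $(g_k,Ag_k)$ contains the graph of $A$.

CONDITION 2. The domain $\mathscr D(A)$ is a point-separating algebra containing the constants, and $A\mathbf 1=0$.

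CONDITION 3. For all $x\in E$ and $u\in U$ there is an $E$-valued process $\xi$, with $\xi(0)=x$ and paths that are right-continuous with left limits (r.c.l.l.), such that $f(\xi(t))-\int_0^tAf(\xi(s),u)\,ds$ is a martingale for every $f\in\mathscr D(A)$.

DEFINITION 1.1. A *relaxed solution* for $(A,\nu)$ is an $E\times\mathscr P(U)$-valued process $(X,\pi)$, progressive for some filtration, such that $\mathscr L(X(0))=\nu$ and, for every $f\in\mathscr D(A)$,

$$f(X(t))-\int_0^t\!\int_U Af(X(s),u)\,\pi_s(du)\,ds,\qquad t\in J, \tag{1.1}$$

is a martingale for that filtration. Here $J\subset[0,\infty)$ contains $0$ and has Lebesgue-null complement.

The set $J$ expresses the qualification "for a.a. $t$" in Definition 1.2 of Bhatt and Borkar (1996). In the ergodic case we obtain $J=[0,\infty)$.

## 2. Characterization of occupation measures.

**2.1. *The ergodic problem.*** The occupation measure of a stationary relaxed solution is the measure $\mu=\mathbb E[\delta_{X(t)}\otimes\pi_t]$. Taking expectations in (1.1) gives

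$$\int Af\,d\mu=0,\qquad f\in\mathscr D(A). \tag{2.1}$$

The converse rests on three lemmas in which no control appears. In them, $E$ may be any Borel subset of a Polish space, $\mathscr D\subset B(E)$ is an algebra containing the constants, and $L\colon\mathscr D\to B(E)$ is linear. We assume:

**(L1)** $Lf(x)\ge0$ whenever $f\in\mathscr D$ attains its minimum over $E$ at $x$.

**(L2)** A sequence $f_1=\mathbf 1,f_2,f_3,\dots$ in $\mathscr D$ is given which separates points and contains the square of each of its terms.

Applying (L1) to $\pm\mathbf 1$ gives $L\mathbf 1=0$. In the first two lemmas, $h>0$ and $m,\rho\in\mathscr P(E)$ satisfy

$$\int(f-hLf)\,dm=\int f\,d\rho,\qquad f\in\mathscr D. \tag{2.2}$$

The ergodic problem needs only the case $\rho=m$.

LEMMA 2.1. *Under* (L1) *and* (2.2), *for all* $\phi_1,\dots,\phi_N\in\mathscr D$,

$$\int\max_i\phi_i\,d\rho\le\int\max_i\,(\phi_i-hL\phi_i)\,dm .$$

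PROOF. Put $\Phi=(\phi_1,\dots,\phi_N)$, and fix a cube containing the ranges of $\Phi$ and $\Phi-hL\Phi$. Let $p$ be a polynomial that is convex on this cube. For each $x$, the function $p(\Phi(\cdot))-\nabla p(\Phi(x))\cdot\Phi(\cdot)$ lies in $\mathscr D$ and attains its minimum at $x$. Hence $L[p(\Phi)]\ge\nabla p(\Phi)\cdot L\Phi$, and

$$p(\Phi-hL\Phi)\ \ge\ p(\Phi)-h\nabla p(\Phi)\cdot L\Phi\ \ge\ p(\Phi)-hL[p(\Phi)].$$

By (2.2), it follows that $\int p(\Phi-hL\Phi)\,dm\ge\int p(\Phi)\,d\rho$.

It remains to see that $\max_iz_i$ is a uniform limit of such polynomials on the cube. As $\varepsilon\downarrow0$, it is the uniform limit there of $\varepsilon\log\sum_ie^{z_i/\varepsilon}+\varepsilon|z|^2$. This function has Hessian at least $2\varepsilon I$, so every polynomial sufficiently close to it in $C^2$ is convex on the cube. □

LEMMA 2.2. *Assume* (L1), (L2) *and* (2.2). *For every* $n\ge1$ *there is a transition function* $Q$ *on* $E$ *such that* $\rho Q=m$ *and*

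$$|Q(f_j-hLf_j)-f_j|\le h^2\quad\rho\text{-a.e.},\qquad j\le n.$$

PROOF. Partition $E$ into Borel sets $B_1,\dots,B_N$ on each of which $f_1,\dots,f_n$ oscillate by at most $h^2$. Let $W$ be the set of $w\in L^2(m)^N$ with $w_i\ge0$ and $\sum_iw_i=1$. We claim that some $w\in W$ solves

$$\int w_i\,(f_j-hLf_j)\,dm=\int_{B_i}f_j\,d\rho,\qquad i\le N,\ j\le n. \tag{2.3}$$

Since $W$ is convex and weakly compact, the matrices on the left form a compact convex subset of $\mathbb R^{N\times n}$. If the matrix on the right lay outside this set, some $(\theta_{ij})$ would separate them strictly. With $\phi_i=\sum_j\theta_{ij}f_j$, we would have

$$\int\max_i\phi_i\,d\rho\ \ge\ \sum_i\int_{B_i}\phi_i\,d\rho\ >\ \max_{w\in W}\int\sum_iw_i(\phi_i-hL\phi_i)\,dm\ =\ \int\max_i\,(\phi_i-hL\phi_i)\,dm.$$

For the equality, let $w_i$ be the indicator of the set where $i$ is the first maximizing index. This contradicts Lemma 2.1 and proves the claim.

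Taking $j=1$ in (2.3) gives $\int w_i\,dm=\rho(B_i)$. We may therefore define

$$Q(x,dy)=\frac{w_i(y)\,m(dy)}{\rho(B_i)},\qquad x\in B_i,$$

with $Q(x,\cdot)=m$ on the $\rho$-null cells, for which $w_i=0$ $m$-a.e. Then $\rho Q=\sum_iw_i\,m=m$. On a cell of positive measure, (2.3) says that $Q(f_j-hLf_j)$ is the $\rho$-average of $f_j$ over that cell. This average is within $h^2$ of $f_j$ there. □

For the passage to the limit, map $E$ into the compact metrizable cube $K=\prod_j[-\|f_j\|,\|f_j\|]$ by $x\mapsto(f_j(x))_j$. The Lusin–Souslin theorem lets us identify $E$, as a measurable space, with its Borel image. We extend $f_j$ to $K$ as the $j$th coordinate, and we extend $Lf_j$ by zero.

LEMMA 2.3. *Assume* (L2) *and let* $m\in\mathscr P(E)$. *For each large* $n$, *put* $h=2^{-n}$, *let* $(Y^n_k)_{k\ge0}$ *be a Markov chain on* $E$ *with transition function* $Q_n$, *and set* $X^n(t)=Y^n_{\lceil t/h\rceil}$. *Suppose that*

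$$|Q_n(f_j-hLf_j)-f_j|(Y^n_k)\le h^2\quad\text{a.s.},\qquad j\le n,\ k\ge0, \tag{2.4}$$

*and that, with finite constants* $C_t$ *independent of* $n$,

$$\int_0^t\mathscr L(X^n(r))\,dr\le C_t\,m,\qquad t>0. \tag{2.5}$$

*Then, along a subsequence, the finite-dimensional laws of* $X^n$ *converge weakly to those of a* $K$-*valued process* $Z$. *This process is continuous in probability and progressive for its natural filtration, and* $f_j(Z(t))-\int_0^tLf_j(Z(r))\,dr$, $t\ge0$, *is a martingale for every* $j$.

PROOF. *Step* 1. *An estimate for increments.* Let $f=f_j$ with $j\le n$, and let $s\le t$. Let $H$ be a $\sigma(X^n(r)\colon r\le s)$-measurable random variable with $|H|\le1$. Sum (2.4) over $\lceil s/h\rceil\le k<\lceil t/h\rceil$, using the Markov property. There are at most $(t-s)/h+1$ terms, and $\sum_khLf(Y^n_{k+1})$ differs from $\int_s^tLf(X^n(r))\,dr$ by at most $2h\|Lf\|$. Thus

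$$\Bigl|\mathbb E\Bigl[H\Bigl(f(X^n(t))-f(X^n(s))-\int_s^tLf(X^n(r))\,dr\Bigr)\Bigr]\Bigr|\le h\,(t-s+1+2\|Lf\|). \tag{2.6}$$

In particular, $|\mathbb E[H(f(X^n(t))-f(X^n(s)))]|\le(1+2\|Lf\|)(t-s+h)$. Apply this to $f_j^2$ with $H=1$, and to $f_j$ with $H$ proportional to $f_j(X^n(s))$. The identity $(b-a)^2=(b^2-a^2)-2a(b-a)$ gives a constant $c_j$ such that, for all large $n$ and all $s,t$,

$$\mathbb E|f_j(X^n(t))-f_j(X^n(s))|^2\le c_j(|t-s|+h). \tag{2.7}$$

*Step* 2. *The limit process.* A countable power of $K$ is compact and metrizable. So, along a subsequence, $(X^n(q))_{q\text{ dyadic}}$ converges in law to some $(Z(q))_{q\text{ dyadic}}$. For dyadic $s$ and $t$,

$$\mathbb E|f_j(Z(t))-f_j(Z(s))|^2\le c_j|t-s|. \tag{2.8}$$

For any $t\ge0$, put $t_k=2^{-k}\lfloor2^kt\rfloor$ and define $Z(t)=\limsup_kZ(t_k)$, coordinate by coordinate. This changes nothing at dyadic times. The process $Z$ is progressive because each $t\mapsto Z(t_k)$ is adapted and right-continuous.

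By (2.8), $\sum_k\mathbb E|f_j(Z(t_{k+1}))-f_j(Z(t_k))|<\infty$. Hence $Z(t_k)\to Z(t)$ a.s., so (2.8) holds at all times and $Z$ is continuous in probability. By (2.7), the distance from $X^n(t_k)$ to $X^n(t)$ tends to zero in probability as $n\to\infty$ and then $k\to\infty$. Since continuous functions on $K^l$ are uniformly continuous, the finite-dimensional laws converge at all times.

*Step* 3. *The martingale property.* Fix $s_1,\dots,s_l\le s\le t$ and $\Psi\in C_b(K^l)$ with $\|\Psi\|\le1$. Put $H^n=\Psi(X^n(s_1),\dots,X^n(s_l))$ and $H=\Psi(Z(s_1),\dots,Z(s_l))$. For $b\in C_b(K)$, Step 2 and dominated convergence give

$$\mathbb E\Bigl[H^n\int_s^tb(X^n(r))\,dr\Bigr]\longrightarrow\mathbb E\Bigl[H\int_s^tb(Z(r))\,dr\Bigr]. \tag{2.9}$$

The case $\Psi=1$, $s=0$ shows that $Z$ also satisfies (2.5). Hence, for any $b\in B(K)$, both sides of (2.9) are at most $C_t\int|b|\,dm$ in absolute value. As $C_b(K)$ is dense in $L^1(m)$, (2.9) extends to all $b\in B(K)$, and in particular to $b=Lf_j$. Letting $n\to\infty$ in (2.6) yields

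$$\mathbb E\Bigl[H\Bigl(f_j(Z(t))-f_j(Z(s))-\int_s^tLf_j(Z(r))\,dr\Bigr)\Bigr]=0 .$$

By the monotone class theorem, this is the martingale property. □

THEOREM 2.1. *Assume Conditions* 1–3, *and let* $\mu\in\mathscr P(E\times U)$ *satisfy* (2.1). *Disintegrate it as* $\mu(dx,du)=m(dx)\,v(x,du)$. *Then there is a stationary relaxed solution* $(X,\pi)$ *for* $(A,m)$, *with* $J=[0,\infty)$ *and* $\pi_t=v(X(t),\cdot)$, *such that*

$$\mathbb E\int_Ub(X(t),u)\,\pi_t(du)=\int b\,d\mu,\qquad b\in B(E\times U),\ t\ge0. \tag{2.10}$$

PROOF. *Step* 1. *Averaging out the control.* The operator $A$ obeys the minimum principle

$$Af(x,u)\ge0\ \text{ for all }u,\ \text{ whenever }f\in\mathscr D(A)\text{ attains its minimum at }x. \tag{2.11}$$

Indeed, with $\xi$ as in Condition 3, right-continuity and bounded convergence give

$$0\le\frac{\mathbb Ef(\xi(t))-f(x)}t=\frac1t\int_0^t\mathbb E\,Af(\xi(s),u)\,ds\longrightarrow Af(x,u)\qquad\text{as }t\downarrow0.$$

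So $Lf(x)=\int_UAf(x,u)\,v(x,du)$ satisfies (L1) on $\mathscr D=\mathscr D(A)$.

For given $x$ and $y$, the pairs $(f,g)$ with $f(x)=f(y)$ form a bp-closed set. Conditions 1 and 2 therefore force $\{g_k\}$ to separate points. We obtain (L2) by enumerating $\mathbf 1$ and all powers of the $g_k$.

*Step* 2. *Construction of the process.* By (2.1), equation (2.2) holds with $\rho=m$ for every $h$. Let $Q_n$ be given by Lemma 2.2 with $h=2^{-n}$, and start $Y^n$ with law $m$. This chain is stationary, so (2.4) holds, and (2.5) holds with $C_t=t$. Let $Z$ be given by Lemma 2.3.

Each $Z(t)$ has law $m$. A fixed dyadic time shift preserves the law of $X^n$ for large $n$, and hence that of $Z$. By continuity in probability, $Z$ is stationary.

*Step* 3. *Return to* $E$. Fix $e\in E$. Put $X(t)=Z(t)$ if $Z(t)\in E$ and $X(t)=e$ otherwise, and put $\pi_t=v(X(t),\cdot)$. Since $m(E)=1$, we have $X(t)=Z(t)$ a.s. for each $t$. Thus $(X,\pi)$ is progressive and stationary, and satisfies (2.10). By Fubini's theorem, replacing $Z$ by $X$ changes a time integral only on a null set. Hence (1.1) is a martingale for each $f=g_k$.

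Finally, consider the pairs $(f,g)\in B(E)\times B(E\times U)$ for which $f(X(t))-\int_0^t\int_Ug(X(s),u)\,\pi_s(du)\,ds$ is a martingale. They form a bp-closed set by dominated convergence. Condition 1 now gives (1.1) for all $f\in\mathscr D(A)$. □

Theorem 2.1 contains both Theorem 2.1 and Corollary 2.1 of Bhatt and Borkar (1996). Its proof gives slightly more.

COROLLARY 2.1. *Let* $U$ *be any Polish space, and let* $A\colon\mathscr D(A)\subset B(E)\to B(E\times U)$ *be linear and satisfy Conditions* 1 *and* 2 *and* (2.11). *Then the conclusion of Theorem* 2.1 *holds for every* $\mu\in\mathscr P(E\times U)$ *satisfying* (2.1).

PROOF. Condition 3 and the continuity of $f$ and $Af$ were needed only for (2.11). Compactness of $U$ was not used. □

**2.2. *The discounted problem.*** Let $\alpha>0$ and $\nu\in\mathscr P(E)$. The constraint is now

$$\int Af\,d\mu=\alpha\Bigl(\int f\,d\mu-\int f\,d\nu\Bigr),\qquad f\in\mathscr D(A). \tag{2.12}$$

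The same construction works with a different $\rho$. We state it first without controls, for use in Section 2.3.

LEMMA 2.4. *Assume* (L1) *and* (L2). *Let* $m,\nu\in\mathscr P(E)$ *satisfy* $\int Lf\,dm=\alpha(\int f\,dm-\int f\,d\nu)$ *for all* $f\in\mathscr D$. *Then there is a progressive* $E$-*valued process* $X$ *with*

$$\mathscr L(X(0))=\nu,\qquad\int_0^\infty\alpha e^{-\alpha t}\mathscr L(X(t))\,dt=m, \tag{2.13}$$

*and a set* $J$ *as in Definition* 1.1, *such that* $f_j(X(t))-\int_0^tLf_j(X(s))\,ds$, $t\in J$, *is a martingale for every* $j$.

PROOF. Let $h=2^{-n}\le1/(2\alpha)$. Then (2.2) holds with $\rho=(1-\alpha h)m+\alpha h\nu$. Take $Q_n$ from Lemma 2.2, and start $Y^n$ with law $\nu$. Iterating the identity $m=\rho Q_n=\alpha h\,\nu Q_n+(1-\alpha h)\,mQ_n$ gives

$$m=\sum_{k\ge1}\alpha h(1-\alpha h)^{k-1}\nu Q_n^k=\int_0^\infty a_n(t)\,\mathscr L(X^n(t))\,dt, \tag{2.14}$$

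where $a_n(t)=\alpha(1-\alpha h)^{\lceil t/h\rceil-1}$. In particular $\mathscr L(Y^n_k)\ll\rho$ for all $k\ge0$, so (2.4) holds. Since $a_n(t)\ge\alpha e^{-2\alpha t}$, so does (2.5). Let $Z$ be given by Lemma 2.3.

The probability densities $a_n$ converge to $\alpha e^{-\alpha t}$ pointwise, and hence in $L^1$. Testing (2.14) against $C_b(K)$ shows that $Z$ satisfies (2.13). Therefore $J=\{t\colon Z(t)\in E\text{ a.s.}\}$ contains $0$ and has null complement. Define $X$ from $Z$ as in Step 3 of Theorem 2.1. Then $X(t)=Z(t)$ a.s. for $t\in J$, and Fubini's theorem completes the proof. □

THEOREM 2.2. *Assume Conditions* 1–3, *and let* $\mu(dx,du)=m(dx)\,v(x,du)$ *be a probability measure satisfying* (2.12). *Then there is a relaxed solution for* $(A,\nu)$, *with* $\pi_t=v(X(t),\cdot)$, *such that*

$$\mathbb E\int_0^\infty\alpha e^{-\alpha t}\int_Ub(X(t),u)\,\pi_t(du)\,dt=\int b\,d\mu,\qquad b\in B(E\times U).$$

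PROOF. Choose $L$ and $\{f_j\}$ as in Step 1 of Theorem 2.1, and apply Lemma 2.4. The displayed identity follows from (2.13). The bp-closure argument of Step 3 extends (1.1) from the $g_k$ to $\mathscr D(A)$. □

**2.3. *The finite-horizon problem.*** Fix $T>0$, and let $G$ be the set of $\gamma\in C^1([0,\infty))$ that vanish on $[T,\infty)$. The constraint on $\mu\in\mathscr P([0,T]\times E\times U)$ is

$$T\int\bigl[\gamma'(t)f(x)+\gamma(t)Af(x,u)\bigr]\,\mu(dt,dx,du)=-\gamma(0)\int f\,d\nu,\qquad\gamma\in G,\ f\in\mathscr D(A). \tag{2.15}$$

We follow Bhatt and Borkar (1996) in reducing this to a discounted problem in space-time. As in their construction, the solution is obtained up to time $T$.

THEOREM 2.3. *Assume Conditions* 1–3, *and let* $\mu(dt,dx,du)=m_0(dt,dx)\,v(t,x,du)$ *be a probability measure satisfying* (2.15). *Then its time marginal is uniform on* $[0,T]$. *Moreover, there is a relaxed solution for* $(A,\nu)$ *on the interval* $[0,T]$, *with* $\pi_t=v(t,X(t),\cdot)$, *such that*

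$$\frac1T\,\mathbb E\int_0^T\!\int_Ub(t,X(t),u)\,\pi_t(du)\,dt=\int b\,d\mu,\qquad b\in B([0,T]\times E\times U).$$

PROOF. With $f=\mathbf 1$, (2.15) reads $T\int\gamma'\,d\mu=\int_0^T\gamma'(t)\,dt$. Here $\gamma'$ can be any continuous function on $[0,T]$ vanishing at $T$. So the time marginal equals $dt/T$ on $[0,T)$, which accounts for all its mass.

Fix $e\in E$, and let $E'=([0,T)\times E)\cup([T,\infty)\times\{e\})$. Let $\mathscr D$ be the linear span of the functions $\gamma(t)f(x)$, with $\gamma\in G$ and $f\in\mathscr D(A)$, and the functions $\exp(-it)$, $i=0,1,2,\dots$. This is an algebra on $E'$. Define

$$L\phi(t,x)=\partial_t^+\phi(t,x)+I_{\{t<T\}}\int_UA[\phi(t,\cdot)](x,u)\,v(t,x,du),$$

where $\partial_t^+$ is the right derivative. At a minimum of $\phi$ both terms are nonnegative, the second by (2.11). Thus (L1) holds. Choose $T_l<T$ increasing to $T$, and $\gamma_l\in G$ equal to $1$ on $[0,T_l]$. For (L2), enumerate $\mathbf 1$ and all powers of $\exp(-t)$ and of the functions $\gamma_lg_k$.

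Put $\alpha=1/T$ and

$$m(dt,dx)=\exp(-\alpha t)\bigl[m_0(dt,dx)+\alpha I_{\{t\ge T\}}\,dt\,\delta_e(dx)\bigr].$$

The hypothesis of Lemma 2.4 holds on $E'$ with initial law $\delta_0\otimes\nu$. For $\gamma f$ it is (2.15) applied to $\exp(-\alpha t)\gamma(t)$. For the exponentials it holds because the time marginal of $m$ is exponential with rate $\alpha$. Let $(\tau,X)$ and $J$ be given by that lemma.

For $i=1,2$, the function $y_i(t)=\mathbb E\exp(-i\tau(t))$ satisfies $y_i(t)=1-i\int_0^ty_i(s)\,ds$ on $J$. Hence $y_1(t)=\exp(-t)$ and $y_2(t)=\exp(-2t)$ there. So $\exp(-\tau(t))$ has variance zero, and $\tau(t)=t$ a.s. for $t\in J$.

The martingale for $\gamma_lg_k$ therefore coincides on $J\cap[0,T_l]$ with (1.1) for $g_k$. Letting $l\to\infty$ and using Condition 1 gives (1.1) on $J\cap[0,T)$ for all $f\in\mathscr D(A)$. The occupation identity follows by integrating $I_{\{t<T\}}\exp(\alpha t)\int_Ub(t,x,u)\,v(t,x,du)$ against the second identity in (2.13). □

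## 3. Open problems.

The argument leaves two questions unanswered.

1. The approximating chains are Markov, but we have not shown that their limit is. When can the chains be chosen so that the limit in Theorem 2.1 is a Markov process? This bears on the first problem in Section 5 of Bhatt and Borkar (1996).
2. Can Lemma 2.2 shorten the existence theorem of Kurtz and Stockbridge (2001) for singular controls? Estimate (2.7) uses the boundedness of $Lf$ and would need a substitute there.
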